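# Hyperbolic distance governs the Cramér–Rao scale drift of planar epipolar networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated camera pair measures five of the six polar coordinates of its relative pose and misses the scale. When many pairs cover a region, a scale supplied at one place must be carried to the others by geometry alone, and it drifts. We determine this drift for cameras within a bounded height of a plane, linked along a uniformly regular triangulation by well-conditioned measurements of noise level $\sigma$. In a simply connected region, the Cramér–Rao bound for the log-ratio of two baselines, and for their relative heading, is comparable to $\sigma^2(1+d)$, where $d$ is their hyperbolic distance in the region. It therefore stays bounded across the bulk of an arbitrarily large disc, and grows at least logarithmically at the boundary. An explicit holomorphic variational problem replaces $d$ for regions with holes. On the flat equilateral lattice, with identical edge covariances and yaw uncorrelated with tilt, we find the exact large-network limit. Its long-range part depends on the noise only through the two-view yaw variance. For planar motion near a known plan, with unbiased measurements in a convex region of bounded eccentricity, we also construct an estimator with average mean square error $O(\sigma^2)$ at fixed noise, whatever the network size.

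## 1 Introduction

The epipolar constraint determines the rotation between two views and the direction of their baseline, but not its length. Bouazza, Mahony and Hamel [1] introduced a polar symmetry that isolates this missing coordinate. They designed a locally convergent filter that recovers it from measured velocity under persistent excitation. Related observers use velocity [2] or inertial measurements [3].

These results concern a single reference view or a continuous supply of metric information. A camera mapping a large region changes its reference view many times, and metric information may be available at only a few places. The resulting *scale drift* is a central difficulty of monocular mapping [4, 5]. Rigidity theory tells us when the scale can be propagated through a network [6], but not how accurately.

The standard theory of error growth in networks is electrical. For relative measurements of vectors or rotations, the optimal variance is governed by effective resistance [7, 8]. In two dimensions this grows at least logarithmically with distance, and long-range recovery of headings from relative rotations on a planar grid is impossible [9]. Neighbouring triangles of cameras give noisy measurements of scale ratios, so one might expect the same law for scale.

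In this paper, we show that epipolar networks obey a different law. The closure of the triangles forces the scale error and the heading error to be, up to local fluctuations, the real and imaginary parts of one holomorphic function. We prove three results.

- For uniformly regular, well-conditioned networks near a plane, we determine the Cramér–Rao bound up to constants for every shape of region. It is of order $\sigma^2(1+d)$ if the region is simply connected (Theorem 1).
- On the flat equilateral lattice, with identical edge covariances and yaw uncorrelated with tilt, we obtain the exact limit. In a simply connected region it is a local constant plus $\frac{2\sigma_\psi^2}{\sqrt3\,\pi}\log\cosh(d/2)$, where $\sigma_\psi^2$ is the two-view yaw variance (Theorem 2).
- For planar motion near a known plan, we treat the nonlinear problem at fixed noise. We give a size-independent average error bound in convex regions of bounded eccentricity, and a Gaussian lower bound for arbitrary estimators (Theorem 3).

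The importance of conformal modes is not itself new. The asymptotic accuracy of angular networks and photogrammetric blocks was studied by Meissl and Borre [10, 11], whom we cite from memory for the weakness of such networks against conformal deformation. An energy involving $|f''|^2$, with $f$ holomorphic, appears in the conformal elasticity of metamaterials [12]. Bounded heading error is analogous to the orientational order of two-dimensional crystals [13]. We have not found the hyperbolic law, its exact constant or the fixed-noise bounds in earlier work.

Section 2 collects the analytic tools and Section 3 formulates the problem. Section 4 proves the general drift law, Section 5 its exact form, and Section 6 the nonlinear results. Section 7 concludes. The propositions are proved in Appendix A.

## 2 Preliminaries

### 2.1 Mathematical notation

The horizontal plane is identified with $\mathbb C$, and $\mathbf k$ is the vertical unit vector. The projector orthogonal to a unit vector $d$ is $\Pi_d$. We fix $L\ge1$. Positive constants $c,C$ depend only on $L$ unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$.

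Let $\eta_\rho(z)=\rho^{-2}\eta(z/\rho)$, where $\eta\ge0$ is smooth, radial, of unit mass and supported in the unit disc. Convolution with $\eta_\rho$ reproduces harmonic functions.

Write $\partial,\bar\partial$ for the complex derivatives. For smooth compactly supported $\mu$, the Cauchy transform satisfies $\bar\partial\mathbf C\mu=\mu$ and $\partial\mathbf C\mu=\mathbf S\mu$. The Beurling transform $\mathbf S$ is an isometry of $L^2(\mathbb C)$, commutes with derivatives, and satisfies $\bar\partial\mathbf S=\partial$ [14, Ch. 4].

### 2.2 Holomorphic functions and hyperbolic distance

For a bounded domain $\Omega$, let $\mathcal H(\Omega)$ consist of the functions $\varphi=f'$ with $f$ holomorphic and single-valued on $\Omega$ and $\varphi'\in L^2(\Omega)$. Define
$$K_\Omega(z,w):=\sup\{|\varphi(z)-\varphi(w)|^2:\ \varphi\in\mathcal H(\Omega),\ \|\varphi'\|_{L^2(\Omega)}\le1\}.$$
This quantity is invariant under similarities and decreases when $\Omega$ grows. For a closed polygon, these symbols refer to its interior.

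If $\Omega$ is simply connected, its hyperbolic distance $d_\Omega$ is obtained by pulling back $2|dz|/(1-|z|^2)$ with a Riemann map. By Koebe's theorem [15], the density of this metric lies between $1/(2\varrho)$ and $2/\varrho$, where $\varrho(z):=\operatorname{dist}(z,\partial\Omega)$.

**Lemma 1.** *If $\Omega$ is simply connected and $d=d_\Omega(z,w)$, then*
$$K_\Omega(z,w)=\tfrac2\pi\log\cosh(d/2)=d/\pi+O(1).$$

*Proof.* Every holomorphic function on $\Omega$ has a primitive, and $\|\varphi'\|_{L^2}$ is conformally invariant. We may therefore take the unit disc, $w=0$ and $z=r=\tanh(d/2)$. For $\varphi=\sum a_kz^k$ one has $\|\varphi'\|^2=\pi\sum k|a_k|^2$. Cauchy–Schwarz gives $K=\pi^{-1}\sum_{k\ge1}r^{2k}/k$, attained by a multiple of $-\log(1-rz)$. ∎

Call $\Omega$ *round of size $n$* if it is convex and $B(0,n)\subset\Omega\subset B(0,Ln)$. Concavity of $\varrho$ then gives $\varrho((1-t)z)\ge(1-t)\varrho(z)+tn$, so that
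$$\int_{[0,z]}\frac{|dz'|}{\varrho(z')}\le C\Big(1+\log\frac{Ln}{\varrho(z)}\Big).\tag{1}$$
On such a domain, Friedrichs' inequality [16] states that every holomorphic $\varphi\in L^2(\Omega)$ satisfies
$$\min_{a\in\mathbb C}\|\varphi-a\|_{L^2(\Omega)}\le C\|\operatorname{Im}\varphi\|_{L^2(\Omega)}.\tag{2}$$

### 2.3 Background on epipolar geometry

Matched bearings $\mathring p,p$ in two views with relative pose $(R,x)$ satisfy $\mathring p^\top(x/|x|)^\times Rp=0$. In the polar chart of [1], the linearization of several such constraints has the form $(\bar C\ \ 0)$. The five columns of $\bar C$ correspond to rotation and direction, and the zero column to $\log|x|$. If the residuals have covariance $N$, the two-view information is $\bar C^\top N^{-1}\bar C$. Special scenes make this matrix singular [17], so good conditioning will be an assumption.

## 3 Problem formulation

**Assumption 1.** A triangulation of the plane has edge lengths in $[1,L]$ and angles at least $1/L$. The *network* $D$ is a finite union of its triangles forming a connected surface with boundary. Each vertex $z_i$ of $D$ carries a camera with centre $x_i=(z_i,h_i)$, $|h_i|\le L$, and arbitrary orientation $R_i$.

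In particular, the triangles of $D$ at any vertex form a single fan. Let $\mathcal E$ be the set of edges of these triangles. For $e=(i,j)$, put
$$z_e=z_j-z_i,\qquad x_e=x_j-x_i,\qquad d_e=x_e/|x_e|.$$
Let $p_e$ be the midpoint of the planar edge, and $q_e$ the barycentre of a triangle of $D$ containing it.

### 3.1 Polar errors and information

A perturbation $\xi=(\nu_i,\omega_i)_i$ changes the poses to $x_i+\epsilon\nu_i$ and $\exp(\epsilon\omega_i^\times)R_i$. With $\bar\omega_e=(\omega_i+\omega_j)/2$, define
$$\alpha_e:=\omega_j-\omega_i,\qquad \beta_e:=\frac{\Pi_{d_e}(\nu_j-\nu_i)}{|x_e|}-\bar\omega_e\times d_e,\qquad s_e:=\frac{d_e^\top(\nu_j-\nu_i)}{|x_e|}.$$
Equivalently, $\beta_e\perp d_e$ and
$$\nu_j-\nu_i=s_ex_e+\bar\omega_e\times x_e+|x_e|\beta_e.\tag{3}$$

In world coordinates, the first variations of the relative rotation, relative direction and log-range are $\alpha_e$, $\beta_e+\frac12\alpha_e\times d_e$ and $s_e$. Thus $g_e:=(\alpha_e,\beta_e)$ represents the five measured polar coordinates, and $s_e$ the missing one. We combine scale and heading in
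$$\zeta_e:=s_e+i\,\mathbf k^\top\bar\omega_e.$$

Let $E(\xi)$ be the Fisher information, regarded as a quadratic form, and let $E_0(\xi):=\sum_e|g_e|^2$.

**Assumption 2.** $L^{-1}\sigma^{-2}E_0\le E\le L\sigma^{-2}E_0$.

This holds when the edges carry independent two-view measurements whose information, in the coordinates $g_e$, has eigenvalues in $[L^{-1}\sigma^{-2},L\sigma^{-2}]$.

An infinitesimal similarity of space has $g_e=0$ and constant $\zeta_e$. For a linear functional $\ell$ vanishing on these similarities, the Cramér–Rao bound is
$$V(\ell):=\sup\{\ell(\xi)^2:E(\xi)\le1\}.$$
It is attained by weighted least squares in the linearized model. For $|\lambda|=1$, set
$$V_\lambda(e,e'):=V\big(\operatorname{Re}\lambda(\zeta_e-\zeta_{e'})\big).$$
Then $V_1$ is the bound for $\log(|x_e|/|x_{e'}|)$, and $V_{-i}$ is the bound for the relative heading.

### 3.2 Holomorphic structure of the errors

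For a triangle $T$, write $\varepsilon_T^2:=\sum_{e\subset T}|g_e|^2$. Let $\theta$ be the piecewise affine interpolant of the yaw errors $\mathbf k^\top\omega_i$. The following propositions hold under Assumption 1.

**Proposition 1 (Local similarity).** *For each triangle $T$ there are $s_T\in\mathbb R$ and $\omega_T\in\mathbb R^3$ such that its edges and vertices satisfy $|s_e-s_T|+|\omega_i-\omega_T|\le C\varepsilon_T$.*

In particular, by (3), $E_0$ vanishes only on infinitesimal similarities.

**Proposition 2 (Holomorphic part).** *There is a linear map $\xi\mapsto\varphi_\xi\in\mathcal H(D)$, with $\varphi_\xi$ holomorphic near $D$, such that*
$$\|\varphi_\xi'\|^2_{L^2(D)}+\sum_T\max_{e\subset T}\sup_{z\in T}|\varphi_\xi(z)-\zeta_e|^2+\|\operatorname{Im}\varphi_\xi-\theta\|^2_{L^2(D)}\le CE_0(\xi).$$

**Proposition 3 (Realization).** *For every $\varphi\in\mathcal H(D)$ there is a perturbation $\xi$ with*
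$$E_0(\xi)+\sum_e|\zeta_e-\varphi(q_e)|^2\le C\|\varphi'\|^2_{L^2(D)}.$$
*If all $h_i=0$, it can be chosen with horizontal $\nu_i$ and vertical $\omega_i$.*

## 4 Drift analysis

**Theorem 1.** *Under Assumptions 1 and 2, all distinct edges $e,e'$ and all $|\lambda|=1$ satisfy*
$$V_\lambda(e,e')\asymp\sigma^2\big(1+K_D(q_e,q_{e'})\big).$$
*If $D$ is simply connected, then*
$$V_\lambda(e,e')\asymp\sigma^2\big(1+d_D(q_e,q_{e'})\big).$$
*The constants do not depend on the size or shape of $D$.*

*Proof.* Write $K=K_D(q_e,q_{e'})$. Proposition 2 gives
$$|\zeta_e-\zeta_{e'}|\le|\varphi_\xi(q_e)-\varphi_\xi(q_{e'})|+CE_0^{1/2}\le C(K^{1/2}+1)E_0^{1/2},$$
which is the upper bound.

Conversely, take $\varphi$ with $\|\varphi'\|\le1$ and choose its phase so that $\lambda(\varphi(q_e)-\varphi(q_{e'}))$ is real and arbitrarily close to $K^{1/2}$. Proposition 3 yields $V_\lambda^{1/2}\ge c\sigma(K^{1/2}-C)$.

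Next, perturb only one camera, belonging to $e$ but not to $e'$. Translating it along $d_e$ and rotating it about $\mathbf k$ gives $\zeta_e=\bar\lambda$, $\zeta_{e'}=0$ and $E_0\le C$. Hence also $V_\lambda^{1/2}\ge c\sigma$. These two bounds prove the first assertion, and Lemma 1 gives the second. ∎

**Corollary 1.** *Under the same assumptions:*

(a) *If $D$ contains a disc of radius $2R$, then $V_\lambda(e,e')\le C\sigma^2$ whenever $q_e,q_{e'}$ lie in the concentric disc of radius $R$.*

(b) *If $e$ lies on the outer boundary of $D$, then $V_\lambda(e,e')\ge c\sigma^2\log(2+|q_e-q_{e'}|)$ for every $e'\ne e$.*

(c) *If $D$ is round of size $n$, then $V_\lambda(e,e')\le C\sigma^2\log(2+n)$ for all edges.*

*Proof.* Part (a) follows by comparing $K_D$ with the kernel of the disc. For (b), fill the holes of $D$, which decreases $K$. Along a path starting at $q_e$, the distance to the outer boundary is at most $L$ plus the arclength. Koebe's bound gives $d\ge\frac12\log(1+|q_e-q_{e'}|/L)$. Part (c) follows from (1) and $\varrho(q_e)\ge c$. ∎

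**Remark 1.** Suppose that velocity measurements give the length of one edge $e'$, with an independent logarithmic error of variance $\tau^2$. The bound for the metric log-length of $e$ is then $\tau^2+V_1(e,e')$. An exploring filter reports its estimate at the outer boundary of the region seen so far. By (b), its bound grows at least logarithmically with the distance from $e'$. By (a), a smoother removes this growth once both places lie well inside a common surveyed disc.

**Remark 2.** Local multi-view information changes only the constants. Add to $E$ nonnegative quadratic forms bounded by $L\sigma^{-2}$, each vanishing on similarities and supported on an edge-connected patch of at most $L$ triangles. If each triangle lies in at most $L$ patches, Proposition 1 and (3) bound their sum by $C\sigma^{-2}E_0$. This covers landmark tracks of bounded extent and information, after elimination of the landmarks.

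**Remark 3.** Along the axis of a corridor of width $W$, away from its ends, a separation $X$ gives $V_\lambda\asymp\sigma^2(1+X/W)$. Loop closure is also contained in $K_D$. For the annulus $r<|z|<R$, Laurent expansion gives
$$K(z,w)=\sum_{k\ne0,-1}\frac{|z^k-w^k|^2}{\pi k(R^{2k}-r^{2k})}.$$
The mode $k=-1$ is absent because positions must close around the loop.

## 5 Exact asymptotics on the lattice

**Assumption 3.** The triangulation is the unit equilateral lattice, $h_i=0$, and the edges are oriented so that $z_e^3=1$. In the coordinates
$$g_e=\big(\mathbf k^\top\alpha_e,\ d_e^\top\alpha_e,\ (\mathbf k\times d_e)^\top\alpha_e,\ (\mathbf k\times d_e)^\top\beta_e,\ \mathbf k^\top\beta_e\big),$$
the information is $E=\sum_eg_e^\top\Gamma^{-1}g_e$, where $\Gamma$ is a fixed positive definite matrix with $\Gamma_{12}=\Gamma_{13}=0$.

The last condition says that yaw is uncorrelated with tilt. It holds if the two-view experiment is invariant under the half-turn about the vertical axis that exchanges the cameras. Put $\sigma_\psi^2:=\Gamma_{11}$ and $\kappa:=\sqrt3/\sigma_\psi^2$. In this section, constants may depend on $\Gamma$, and $U^\rho$ is the open $\rho$-neighbourhood of a set $U$.

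**Proposition 4 (Infinite lattice).** *A perturbation $\xi$ of the whole lattice with $E(\xi)<\infty$ has a value $\zeta_\infty(\xi)$ such that $\sum_e|\zeta_e-\zeta_\infty|^2\le CE(\xi)$. Suppose that networks $D_n$ eventually contain every bounded set, and that perturbations $\xi^n$ of $D_n$ with $E(\xi^n)\le1$ converge to $\xi$ at each vertex. Then, for every edge,*
$$\zeta_e(\xi^n)-\varphi_{\xi^n}(p_e)\to\zeta_e(\xi)-\zeta_\infty(\xi).$$

Define the local variance on the whole lattice by
$$Q(\lambda):=\sup\{(\operatorname{Re}\lambda(\zeta_e-\zeta_\infty))^2:E(\xi)\le1\}.$$
It is a finite quadratic form in $\lambda\in\mathbb C$. By lattice symmetry it depends on $\Gamma$ but not on $e$.

**Proposition 5 (Sharp lower energy bound).** *Let $U$ be open with $U^\rho\subset D$. Let $E_{U,\rho}$ be the part of $E$ carried by the edges of triangles meeting $U^\rho$. Then*
$$\sqrt\kappa\,\|\varphi_\xi'\|_{L^2(U)}\le E_{U,\rho}(\xi)^{1/2}+C\rho^{-1}E(\xi)^{1/2}.$$

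**Proposition 6 (Sharp realization).** *Let $\rho\ge10$, $\varphi\in\mathcal H(D^\rho)$ and $M=\|\varphi'\|_{L^2(D^\rho)}$. There is a perturbation of $D$ with*
$$E(\xi)^{1/2}\le(\sqrt\kappa+C/\rho)M,\qquad |g_e|+|\zeta_e-\varphi(p_e)|\le CM/\rho\quad(e\in\mathcal E).$$

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

(i) *Let $\Omega$ be a bounded domain. Let $D_n\subset n\Omega$ be networks with $\operatorname{dist}(D_n,\partial(n\Omega))\to\infty$, such that $D_n/n$ eventually contains each compact subset of $\Omega$. Take edges $e_k^n$ with $p_{e_k^n}/n\to y_k$, where $y_1,\dots,y_m\in\Omega$ are distinct, and complex weights with $\sum_k\lambda_k=0$. Then*
$$V\Big(\operatorname{Re}\sum_k\lambda_k\zeta_{e_k^n}\Big)\to\sum_kQ(\lambda_k)+\frac1\kappa\sup_{\substack{\Phi\in\mathcal H(\Omega)\\ \|\Phi'\|_{L^2}\le1}}\Big|\sum_k\lambda_k\Phi(y_k)\Big|^2.\tag{4}$$
*In particular, if $\Omega$ is simply connected and $|\lambda|=1$, then*
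$$V_\lambda(e_1^n,e_2^n)\to2Q(\lambda)+\frac{2\sigma_\psi^2}{\sqrt3\,\pi}\log\cosh\frac{d_\Omega(y_1,y_2)}2.$$

(ii) *Let $P$ be a convex network with the lattice vertex $0$ in its interior, and let $D_n=nP$. For any edges $e_n,e_n'$, including boundary edges, with $d_n:=d_{D_n}(q_{e_n},q_{e_n'})\to\infty$, one has*
$$V_\lambda(e_n,e_n')\sim\frac{\sigma_\psi^2}{\sqrt3\,\pi}\,d_n.$$

*Proof.* **Upper bound in (i).** Choose maximizers $\xi^n$ with $E(\xi^n)=1$, along a subsequence realizing the upper limit. Set
$$\Phi_n(z)=\varphi_{\xi^n}(nz)-\varphi_{\xi^n}(ny_1).$$
Proposition 2 bounds $\|\Phi_n'\|_{L^2(D_n/n)}$. A subsequence therefore converges locally uniformly to a holomorphic $\Phi$ with $\Phi'\in L^2(\Omega)$. Its integrals over closed curves vanish, so $\Phi\in\mathcal H(\Omega)$.

For each $k$, pass to a subsequence on which $e_k^n$ has a fixed direction, and translate it to a fixed edge $e_k$. Subtract the infinitesimal similarity that makes $s_{e_k}$ and the perturbation of its first camera zero. This changes neither $g_e$ nor $\zeta_e-\varphi_\xi(p_e)$. By Proposition 1 and (3), the perturbations are now bounded at each vertex. A diagonal subsequence converges to a finite-energy perturbation $\xi^{(k)}$ of the whole lattice.

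Let $U$ be open and relatively compact in $\Omega\setminus\{y_1,\dots,y_m\}$. Apply Proposition 5 to $nU$ with $\rho=\sqrt n$. The edges involved are eventually disjoint from any fixed-size neighbourhoods of the $e_k^n$. Taking limits, and then enlarging $U$ and these neighbourhoods, gives
$$\sum_kE(\xi^{(k)})+\kappa\|\Phi'\|^2_{L^2(\Omega)}\le1.\tag{5}$$
By Proposition 4 and $\sum\lambda_k=0$, the functional converges to
$$\sum_k\operatorname{Re}\lambda_k(\zeta_{e_k}-\zeta_\infty)(\xi^{(k)})+\operatorname{Re}\sum_k\lambda_k\Phi(y_k).\tag{6}$$
Cauchy–Schwarz and (5) bound the square of (6) by the right side of (4).

**Lower bound in (i).** Fix $\Phi\in\mathcal H(\Omega)$ and finite-energy perturbations $\xi^{(k)}$ of the whole lattice, normalized by $\zeta_\infty=0$. Move each $\xi^{(k)}$ by a lattice symmetry taking a fixed edge $e_k$ to $e_k^n$. Add their restrictions to $D_n$ and the perturbation that Proposition 6 associates with $\Phi(z/n)$ and $\rho=\operatorname{dist}(D_n,\partial(n\Omega))$.

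All cross terms in $E$ tend to zero. Indeed, the first $m$ sequences $(g_e)$ are fixed square-summable sequences moving apart. The last is bounded in $\ell^2$ and tends to zero uniformly. The upper limit of the energy is thus at most the left side of (5). The functional tends to (6) by Propositions 4 and 6. Choosing near-maximizers for each term of (4), with amplitudes giving equality in Cauchy–Schwarz, proves (4). Lemma 1 gives the two-point formula.

**Proof of (ii).** Here constants may depend on $P$. Choose $r_0$ with $B(0,r_0)\subset P$, fix $\rho\ge10$, and put $\tau_\pm=1\pm\rho/(r_0n)$. Convexity gives $(\tau_-D_n)^\rho\subset D_n$ and $D_n^\rho\subset\tau_+D_n$ for large $n$. Write $K_n=K_{D_n}(q_{e_n},q_{e_n'})$. It is unchanged if the domain and both points are multiplied by $\tau_\pm$.

Let $E(\xi)\le1$. The segment from $q_e$ to $\tau_-q_e$ meets at most $C\rho$ triangles, so Proposition 2 gives $|\zeta_e-\varphi_\xi(\tau_-q_e)|\le C\rho$. Proposition 5, applied to the interior of $\tau_-D_n$, yields
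$$V_\lambda^{1/2}\le(1+C/\rho)(K_n/\kappa)^{1/2}+C\rho.$$

Conversely, take the extremal function on $\tau_+D_n$, with $\|\varphi'\|=1$ and a suitable phase. The segments joining $p_e$ and $\tau_+q_e$ to $q_e$ stay at distance at least $c$ from the boundary of this domain. Hence $|\varphi'|\le C$ on them. Proposition 6 yields
$$V_\lambda^{1/2}\ge\frac{K_n^{1/2}-C\rho}{\sqrt\kappa+C/\rho}.$$
Let $n\to\infty$, then $\rho\to\infty$, and use $K_n=d_n/\pi+O(1)$. ∎

**Remark 4.** The accuracy of the measured translation directions enters only the local term $Q$. The long-range term is the same for scale and heading, and is fixed by the yaw variance. For simply connected regions it is conformally invariant.

**Remark 5.** In (ii), keep $e'$ at the origin and let $e_n$ stay within bounded distance of $ny$, where $y\in\partial P$ has interior angle $\vartheta$. The Schwarz–Christoffel formula gives $d_n=(\pi/\vartheta)\log n+O(1)$. Thus the frontier variance is asymptotic to $\sigma_\psi^2\log n/(\sqrt3\,\vartheta)$.

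## 6 Estimator design at fixed noise

Fisher information describes the limit of small noise in a fixed network. We now keep the noise fixed and allow the network to be arbitrarily large.

Consider planar motion with a known plan $(z_i)$ satisfying Assumption 1, with $h_i=0$. The true positions are $z_i+u_i$ and the true headings are $\theta_i\in\mathbb R$. Put $w_e=(u_j-u_i)/z_e$, fix a vertex $i_0$, and define the convex class
$$\mathcal C_\delta:=\Big\{\xi=(u,\theta):\ \max_e|w_e|\le\delta,\ \ \sum_ew_e=0,\ \ u_{i_0}=0\Big\}.$$
The last two conditions fix the unobservable similarity. Each edge measures the relative yaw and the baseline direction in the mean camera frame. After subtracting the planned direction, and treating angles as real numbers, the measurement is
$$y_e=\Big(\theta_j-\theta_i,\ \operatorname{Im}\log(1+w_e)-\tfrac12(\theta_i+\theta_j)\Big)+v_e.\tag{7}$$

Write this as $y=g(\xi)+N(\xi)+v$, where
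$$g_e=(a_e,b_e)=\Big(\theta_j-\theta_i,\ \operatorname{Im}w_e-\tfrac12(\theta_i+\theta_j)\Big),\qquad N_e=\big(0,\operatorname{Im}[\log(1+w_e)-w_e]\big).$$
These are the polar errors of the planar perturbation $(u_i,\theta_i\mathbf k)$. In particular, $\|g\|_{\ell^2}^2=E_0$ and $w_e=\zeta_e+ib_e$.

The estimator uses a norm that gives extra weight to the holomorphic modes. Define
$$(\mathsf M\psi)(z):=(\psi*\eta_{\varrho(z)/2})(z),\qquad \mathsf A\psi:=\mathsf M\psi-(\mathsf M\psi)(0).$$
For edge data $y=(a,b)$, let $\theta[a]$ be the interpolated least-squares solution of $\theta_j-\theta_i=a_e$, which is defined up to a constant. Set
$$\|y\|_*^2:=\sum_e|y_e|^2+\|\mathsf A\theta[a]\|^2_{L^2(D)}.$$
Starting anywhere in $\mathcal C_\delta$, iterate the convex program
$$\mathsf T(\xi):=\operatorname*{argmin}_{\xi'\in\mathcal C_\delta}\|g(\xi')+N(\xi)-y\|_*.\tag{8}$$

**Theorem 3.** *There is $\delta_0=\delta_0(L)>0$ such that the following hold for $\delta\le\delta_0$ and every $\sigma>0$.*

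(i) *Let $D$ be round of size $n$. Suppose that the noise components have mean zero and variance at most $\sigma^2$, and that the yaw components are mutually uncorrelated. Then (8) converges geometrically to a unique fixed point $\hat\xi$. For every true configuration in $\mathcal C_\delta$,*
$$\mathbb E\,\frac1{|\mathcal E|}\sum_e\big|\log(1+\hat w_e)-\log(1+w_e)\big|^2\le C\sigma^2.$$

(ii) *Let $D$ be simply connected and the noise components independent $\mathcal N(0,\sigma^2)$. For $e\ne e'$, put $d=d_D(q_e,q_{e'})$ and $r=\log|1+w_e|-\log|1+w_{e'}|$. Every estimator $\hat r$ satisfies*
$$\sup_{\mathcal C_\delta}\mathbb E(\hat r-r)^2\ge c\min\{\sigma^2(1+d),\delta^2\}.$$

*Proof.* **Coercivity.** The kernel of $\mathsf M$ is bounded by $C\varrho(z)^{-2}$ and supported where $|z-z'|\le\varrho(z)/2$. There $\varrho(z)\asymp\varrho(z')$, so Schur's test shows that $\mathsf M$ is bounded on $L^2(D)$. It also fixes harmonic functions. For $\varphi=\varphi_\xi$,
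$$\operatorname{Im}\varphi-(\mathsf M\theta)(0)=\mathsf M(\operatorname{Im}\varphi-\theta)+\mathsf A\theta.$$
By Proposition 2, the right side has norm at most $C\|g(\xi)\|_*$. By (2), $\varphi$ is within the same order of a constant $\varphi_0$ in $L^2(D)$. Proposition 2 and $w_e=\zeta_e+ib_e$ now give $\|w-\varphi_0\|_{\ell^2}\le C\|g(\xi)\|_*$. When $\sum w_e=0$, it follows that
$$\|w\|_{\ell^2}\le C_1\|g(\xi)\|_*.\tag{9}$$
In particular, $g$ is injective once the similarity is fixed.

**Contraction.** Take $\delta_0=\min\{1/2,1/(4C_1)\}$. The first components of $N$ vanish, and $\log(1+w)-w$ is $2\delta$-Lipschitz on $|w|\le\delta$. Hence, on $\mathcal C_\delta$,
$$\|N(\xi)-N(\xi')\|_*\le2\delta\|w-w'\|_{\ell^2}\le\tfrac12\|g(\xi-\xi')\|_*.$$
The vector $g(\mathsf T\xi)$ is the projection of $y-N(\xi)$ onto the closed convex set $g(\mathcal C_\delta)$. Projections are nonexpansive, so $\mathsf T$ is a contraction with factor $1/2$. At the true configuration, $\|g(\mathsf T\xi-\xi)\|_*\le\|v\|_*$. Therefore
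$$\|\hat w-w\|_{\ell^2}\le2C_1\|v\|_*.\tag{10}$$

**Size of the noise.** Let $v^a$ be the yaw noise. The covariance formula for ordinary least squares gives
$$\mathbb E\big(\mathsf A\theta[v^a](z)\big)^2\le\sigma^2\sup\Big\{(\mathsf A\psi(z))^2:\sum_e(\psi_j-\psi_i)^2\le1\Big\},$$
where $\psi$ is piecewise affine.

Join $z$ to $0$ along their segment by points $z^{(k)}$ with steps $\varrho(z^{(k)})/4$, the last step possibly shorter. By (1), there are at most $C(1+\log(Ln/\varrho(z)))$ steps. The discs $B_k=B(z^{(k)},\varrho(z^{(k)})/2)$ have bounded overlap. Poincaré's inequality bounds each increment of $\mathsf M\psi$ by $C\|\nabla\psi\|_{L^2(B_k\cup B_{k+1})}$. By Cauchy–Schwarz, the supremum above is at most $C(1+\log(Ln/\varrho(z)))$.

Convexity gives $\operatorname{area}\{\varrho<t\}\le Cnt$, so this bound has integral at most $Cn^2\le C|\mathcal E|$. Thus $\mathbb E\|v\|_*^2\le C\sigma^2|\mathcal E|$. Together with (10) and the Lipschitz bound for the logarithm, this proves (i).

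**Lower bound.** We first find a planar perturbation, with edge variables $w^0$, such that
$$E_0\le C(1+d),\qquad\max_{\tilde e}|w^0_{\tilde e}|\le C(1+d),\qquad\operatorname{Re}(w_e^0-w_{e'}^0)\ge c(1+d).\tag{11}$$
For bounded $d$, displace one camera as in Theorem 1. For large $d$, take a Riemann map $F$ with $F(q_{e'})=0$ and $F(q_e)=\tau=\tanh(d/2)$, and set $\varphi=-\log(1-\tau F)$. With $\Lambda=2\log\cosh(d/2)$, one has
$$\|\varphi'\|^2=\pi\Lambda,\qquad\varphi(q_e)-\varphi(q_{e'})=\Lambda,\qquad\sup|\varphi|\le C\Lambda.$$
Proposition 3 gives (11). Subtracting a similarity enforces $\sum w^0_{\tilde e}=0$ and $u^0_{i_0}=0$, and preserves these bounds.

Put $u=tu^0$, where $t=c_1\min\{\sigma/\sqrt{1+d},\ \delta/(1+d)\}$ and $c_1$ is small. At each vertex choose an incident edge $e(i)$ and set $\theta_i=\operatorname{Im}\log(1+tw^0_{e(i)})$. This configuration belongs to $\mathcal C_\delta$.

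Its noise-free measurements (7) are bounded by a constant times the differences of $tw^0$ between edges sharing a vertex. By Proposition 1, their squared sum is at most $Ct^2(1+d)$. Its Kullback–Leibler divergence from the configuration $u=0$, $\theta=0$ is therefore at most $Cc_1^2\le1/2$. On the other hand,
$$r\ge ct(1+d)-Ct^2(1+d)^2\ge\tfrac c2\,t(1+d).$$
Le Cam's two-point inequality states that two hypotheses with divergence at most $1/2$, whose target values differ by $\Delta$, force a maximal squared risk of at least a constant times $\Delta^2$ [18, Ch. 2]. This proves (ii). ∎

## 7 Conclusions

In uniformly regular epipolar networks near a plane, scale and heading drift together as one holomorphic function. For simply connected regions, their Cramér–Rao bounds follow the hyperbolic distance. This accounts in one formula for linear drift in a corridor, logarithmic drift at the frontier of a round survey, and bounded drift in its bulk. On the lattice of Assumption 3, the exact long-range coefficient is set by the yaw variance.

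Theorems 1 and 2 concern Fisher information. The fixed-noise upper bound is an average over edges, and requires planar motion, a known approximate plan and unbiased yaw measurements. Whether the pointwise law is attainable at fixed noise without such a plan remains open.

## A Proofs

*Proof of Proposition 1.* Let $\omega_T$ be the rotation error at one vertex. The other two differ from it by $O(\varepsilon_T)$. Orient the edges $e_1,e_2,e_3$ cyclically and sum (3). Since $\sum_kx_{e_k}=0$,
$$(s_{e_1}-s_{e_3})x_{e_1}+(s_{e_2}-s_{e_3})x_{e_2}=O(\varepsilon_T).$$
The horizontal projections of $x_{e_1},x_{e_2}$ are uniformly independent by Assumption 1. Take $s_T=s_{e_3}$. ∎

*Proof of Proposition 2.* Let $u_i\in\mathbb C$ be the horizontal part of $\nu_i-h_i\,\omega_i\times\mathbf k$. Proposition 1 and (3) give, on each edge of $T$,
$$u_j-u_i=(s_T+i\,\mathbf k^\top\omega_T)z_e+O(\varepsilon_T).$$
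Let $\zeta_i$ be the average of $\zeta_e$ over the edges of $D$ at $i$, and put $P_i(z)=u_i+\zeta_i(z-z_i)$. Let $(\varepsilon_T^*)^2$ be the sum of $\varepsilon_{T'}^2$ over the triangles of $D$ meeting $T$. Then $\sum_T(\varepsilon_T^*)^2\le CE_0$. Since each vertex has a single fan, the vertices $i,j$ and edges $e$ of $T$ satisfy
$$|\zeta_i-\zeta_e|+|P_i(z_i)-P_j(z_i)|\le C\varepsilon_T^*.\tag{12}$$

Take the barycentric dual cells of the ambient triangulation. Choose $r=r(L)>0$ so that the cell of $i$ is more than $4r$ away from every triangle not containing $i$. Let $\chi_i$ be its indicator convolved with $\eta_r$, and set $\tilde u=\sum_{i\in D}\chi_iP_i$.

Within distance $3r$ of a triangle $T\subset D$, only the three functions $\chi_i$ of its vertices can be nonzero, and they sum to one. For a vertex $j$ of $T$, we have $\tilde u-P_j=\sum_i\chi_i(P_i-P_j)$ there. By (12), its derivatives up to order three are $O(\varepsilon_T^*)$.

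Choose a smooth cutoff $\chi$ equal to one within distance $r$ of $D$, supported within distance $3r$, and with uniformly bounded derivatives. Since $\bar\partial P_j=0$, the function $\mu=\chi\bar\partial\tilde u$ satisfies $\|\mu\|_{H^2(\mathbb C)}^2\le CE_0$. The function $f=\tilde u-\mathbf C\mu$ is single-valued and holomorphic near $D$. Define
$$\varphi_\xi:=f'=\partial\tilde u-\mathbf S\mu.\tag{13}$$

On $T$ one has $\partial\tilde u=\zeta_e+O(\varepsilon_T^*)$ and $\partial^2\tilde u=O(\varepsilon_T^*)$. The isometry property of $\mathbf S$ and the embedding $H^2(T)\subset C(T)$ give
$$\|\partial\mathbf S\mu\|_{L^2}^2+\sum_T\sup_T|\mathbf S\mu|^2\le C\|\mu\|_{H^2}^2\le CE_0.$$
This bounds the first two terms. The third follows from $|\theta-\operatorname{Im}\zeta_e|\le C\varepsilon_T$ on $T$. ∎

*Proof of Proposition 3.* Let $f'=\varphi$, and let $\varphi_T$ be the mean of $\varphi$ on $T$. Since $f''\in L^2(T)$, the function $f$ extends continuously to each closed triangle. These extensions agree on shared edges, and hence at vertices by the fan property. The Sobolev and Poincaré inequalities and the mean value property give
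$$|f(z)-f(z')-\varphi_T(z-z')|+|\varphi(q_T)-\varphi_T|\le C\|\varphi'\|_{L^2(T)}$$
for $z,z'\in T$, where $q_T$ is the barycentre. For triangles sharing an edge, they also give $|\varphi_T-\varphi_{T'}|\le C\|\varphi'\|_{L^2(T\cup T')}$.

At each vertex choose an incident triangle $T$, put $\varphi_i=\varphi_T$, and define
$$\nu_i=(f(z_i),\ h_i\operatorname{Re}\varphi_i),\qquad\omega_i=(\operatorname{Im}\varphi_i)\mathbf k.$$
On any triangle $T$, compare this with an infinitesimal similarity of dilation $\operatorname{Re}\varphi_T$ and rotation $(\operatorname{Im}\varphi_T)\mathbf k$. For a suitable translation, the difference is at most $C$ times the $L^2$ norm of $\varphi'$ over the triangles meeting $T$. The same bound therefore holds for $|g_e|$ and $|\zeta_e-\varphi(q_e)|$. Square and sum. ∎

*Proof of Proposition 4.* Carry out the construction of Proposition 2 on the whole lattice, with $\chi=1$. Then $\mu\in H^2(\mathbb C)$, and (13) defines an entire function because $\bar\partial\mathbf S=\partial$. Its derivative is in $L^2(\mathbb C)$ and so vanishes. Call its constant value $\zeta_\infty$. The estimates of Proposition 2 give the first assertion.

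For the second, $\tilde u_n\to\tilde u$ locally with all derivatives. The functions $\mu_n$ are bounded in $H^2(\mathbb C)$ and converge locally to $\mu$, so they converge weakly. The functional $\mu\mapsto\mathbf S\mu(p_e)$ is continuous on $H^2(\mathbb C)$. Pass to the limit in (13). ∎

*Proof of Proposition 5.* Write $\varphi=\varphi_\xi$. On $U$, the mean value property gives
$$\nabla\operatorname{Im}\varphi=(\nabla\theta)*\eta_\rho+(\operatorname{Im}\varphi-\theta)*\nabla\eta_\rho.$$
Since $|\nabla\operatorname{Im}\varphi|=|\varphi'|$, Young's inequality and Proposition 2 yield
$$\|\varphi'\|_{L^2(U)}\le\|\nabla\theta\|_{L^2(U^\rho)}+C\rho^{-1}E^{1/2}.$$
Let $a_e=\mathbf k^\top\alpha_e$. Cauchy–Schwarz gives $g_e^\top\Gamma^{-1}g_e\ge a_e^2/\Gamma_{11}$. On an equilateral triangle, $\sum_{e\subset T}a_e^2=2\sqrt3\int_T|\nabla\theta|^2$. Each edge belongs to at most two triangles, so $E_{U,\rho}\ge\kappa\|\nabla\theta\|^2_{L^2(U^\rho)}$. ∎

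*Proof of Proposition 6.* Let $\gamma=(1,0,0,\gamma_4,\gamma_5)^\top$ be the first column of $\Gamma$ divided by $\Gamma_{11}$. Then $\gamma^\top\Gamma^{-1}\gamma=1/\Gamma_{11}$. We construct a perturbation whose vectors $g_e$ are nearly parallel to $\gamma$.

Choose $\chi=1$ on $D^{\rho/2}$, supported in $D^{3\rho/4}$, with $|\nabla^k\chi|\le C_k\rho^{-k}$. Set $W=\gamma_4\mathbf C(\chi\varphi')$. Cauchy's estimates and the isometry property of $\mathbf S$ give
$$\|\varphi^{(k+1)}\|_{L^2(D^{3\rho/4})}+\|\nabla^{k+1}W\|_{L^2(\mathbb C)}\le C_kM\rho^{-k}\qquad(k\ge0).\tag{14}$$
With $f'=\varphi$ and $u=f+W$, take the horizontal displacements $\nu_i=u(z_i)$ and the rotations
$$\omega_i=\operatorname{Im}(\partial u)(z_i)\,\mathbf k-\gamma_5\overline{\varphi'(z_i)},$$
where the last term is a horizontal vector.

Since $\bar z_e/z_e=z_e$ and $\bar\partial u=\gamma_4\varphi'$ near $D$, expansion at the midpoint gives
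$$\frac{u(z_j)-u(z_i)}{z_e}=\partial u(p_e)+\gamma_4z_e\varphi'(p_e)+O\big(\sup_e|\nabla^3u|\big).$$
Put $A_e=\operatorname{Im}(z_e\varphi'(p_e))$. To leading order, the yaw difference is $A_e$ and the two tilt differences vanish. The fourth component of $g_e$ is the imaginary part of the last display minus the mean yaw, which is $\gamma_4A_e$. The fifth is $-\mathbf k^\top(\bar\omega_e\times d_e)$, which is $\gamma_5A_e$. Thus
$$g_e=A_e\gamma+r_e,\qquad |r_e|\le C\sup_{B(p_e,1)}\big(|\varphi''|+|\varphi'''|+|\nabla^2W|+|\nabla^3W|\big).$$
By (14) and Sobolev embedding, $\|r\|_{\ell^2}\le CM/\rho$.

Associate with each edge the rhombus formed by its two lattice triangles. It has area $\sqrt3/2$, and the rhombi of each edge direction tile the plane. Also, $\sum_{z^3=1}(\operatorname{Im}(za))^2=\frac32|a|^2$ for all $a\in\mathbb C$. Comparing midpoint values with integrals over the rhombi, using (14), gives
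$$\|A\|_{\ell^2}\le3^{1/4}M+CM/\rho.$$
Hence $E^{1/2}\le(\sqrt\kappa+C/\rho)M$.

Finally, Cauchy's estimate gives $|\varphi'(p_e)|\le CM/\rho$. The planar inequality $\|G\|_\infty\le C\|G\|_2^{1/2}\|\nabla^2G\|_2^{1/2}$ and (14) give $\|\nabla W\|_\infty\le CM/\rho$. Substituting these bounds in the midpoint expansions gives $|g_e|+|\zeta_e-\varphi(p_e)|\le CM/\rho$. ∎
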